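# Sampling Fails Beyond Two Layers: Nearly Tight Lower Bounds on Convex Programs for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex formulations of parallel deep ReLU networks enumerate hyperplane arrangements, and in practice they are solved on a small random sample of them. We ask how many arrangements are needed to come within a factor $\alpha$ of the optimal weight decay objective on $n$ samples, when the selection may depend on the inputs but not on the labels. For fixed sub-networks of any depth with $p$ hidden weights, there are $O(n^p)$ arrangements. We prove that $n^{(1-\delta)p}$ are necessary, for every $\delta>0$, once the input dimension and the widths exceed a constant multiple of $\log\alpha$. For wide three-layer sub-networks, the answer is $\exp(\Theta(n/\alpha^2))$ up to a factor $\log\alpha$ in the exponent, already for data of rank three. Hence the best ratio attainable with polynomially many arrangements is $n^{1/2+o(1)}$. Finally, a factor $\alpha$ can require $\Omega(n/\alpha)$ three-layer sub-networks, however wide they are.

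## 1. Introduction

Ergen & Pilanci (2021) approach the training of a sum of deep ReLU sub-networks through convex duality. Their framework consumes two resources: up to $n+1$ sub-networks, and a list of all multilayer hyperplane arrangements of the data. Because this list is enormous, their Remark 3 proposes to sample it, and their image experiments are run this way. In this paper, we ask how far either resource can be reduced if an approximate optimum is acceptable.

### 1.1 Related Work

Pilanci & Ergen (2020) introduced arrangement-based convex programs for two-layer networks, and Mishkin et al. (2022) developed fast solvers for sampled versions. Parallel architectures were analyzed by Haeffele & Vidal (2017), by Zhang et al. (2019), who showed that adding branches shrinks the duality gap, and by Ergen & Pilanci (2023) under path regularization.

Several kinds of negative results are known. Unregularized training with a prescribed width is NP-hard in the plane (Froese & Hertrich, 2023). In unbounded dimension, regularized two-layer training is NP-hard to approximate within $\sqrt{84/83}$ (Wang & Pilanci, 2023). Lower bounds for random features (Yehudai & Shamir, 2019) freeze the hidden weights, whereas a sampled arrangement leaves them free within a cone. Norm separations between two and three layers (Ongie et al., 2020; Parkinson et al., 2024) show that a second ReLU layer helps, but not how many of its arrangements are needed.

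### 1.2 Our Contributions

- For wide three-layer sub-networks, we determine the logarithm of the number of arrangements needed, up to a factor $O(\log\alpha)$ (Theorem 1). This number is superpolynomial even for uniformly random planar inputs (Corollary 1).
- We show that the bound of $n+1$ sub-networks has the right order for every constant approximation factor, even with unlimited width (Theorem 2).
- For fixed, sufficiently wide architectures of any depth, we show that sampling cannot substantially lower the exponent of exhaustive enumeration. This holds even for factors exponential in the smallest width (Theorem 3).

None of these results uses a complexity assumption.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$, applied entrywise to vectors. Logarithms are natural. The density of a subset of a finite set is the fraction of elements it contains. Throughout, $\alpha\ge3$ is an integer.

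### 1.4 Overview of Our Results

Let $\mathbf X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$. Fix a depth $L\ge3$ and widths $m_0=d,m_1,\dots,m_{L-2}$, with $m_{L-1}=1$. Following Ergen & Pilanci (2021), a network and its cost are

$$
f_\theta(\mathbf X)=\sum_{k=1}^K\big((\mathbf X\mathbf W_{1k})_+\cdots\mathbf w_{(L-1)k}\big)_+w_{Lk},\qquad
R(\theta)=\frac12\sum_{k=1}^K\big(\|\mathbf w_{(L-1)k}\|_2^2+w_{Lk}^2\big),
$$

where $\|\mathbf W_{lk}\|_F\le1$ for $l\le L-2$. With $K$ unrestricted and $\beta>0$, the optimal value is

$$
P^*=\inf_\theta\ \tfrac12\|f_\theta(\mathbf X)-\mathbf y\|_2^2+\beta R(\theta).\tag{1}
$$

An *arrangement* is a matrix $\mathbf D=\operatorname{diag}(\mathbf 1[\mathbf g\ge0])$ or $\operatorname{diag}(\mathbf 1[\mathbf g>0])$, where $\mathbf g\in\mathbb R^n$ is the pre-activation of a hidden neuron for some choice of weights. A neuron with pre-activation $\mathbf g$ is *compatible* with $\mathbf D$ if $(2\mathbf D-\mathbf I)\mathbf g\ge0$. In that case $(\mathbf g)_+=\mathbf D\mathbf g$.

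For a list $\mathcal D$ of arrangements, let $P^*(\mathcal D)$ be the infimum in (1) over networks in which every hidden neuron after the first layer is compatible with some member of $\mathcal D$. The first layer is unrestricted, and the listed arrangements may be reused and combined freely.

**Definition 1.** $N_\alpha(\mathbf X)$ is the least $N$ for which some random list $\mathcal D$ of at most $N$ arrangements satisfies

$$
\Pr\big[P^*(\mathcal D)\le\alpha P^*\big]\ge\tfrac12\qquad\text{for every }\mathbf y\text{ and }\beta .
$$

$N_\alpha(n)$ is the maximum of $N_\alpha(\mathbf X)$ over $\mathbf X\in\mathbb R^{n\times d}$.

The distribution of $\mathcal D$ may depend on $\mathbf X$ in any way. Gaussian sampling is one example.

Our lower bounds use two tools. The first is the *path weight* $\pi$ of a neuron. In the first layer it is the Euclidean norm of the weight vector, and in later layers $\pi_\nu=\sum_{\nu'}|w_{\nu'\nu}|\pi_{\nu'}$. The pre-activation and the output of a neuron are $\pi$-Lipschitz functions of the input. By Cauchy–Schwarz, the path weights $\pi_k$ of the last hidden neurons satisfy

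$$
\sum_k|w_{Lk}|\,\pi_k\le\sum_k|w_{Lk}|\,\|\mathbf w_{(L-1)k}\|_2\le R(\theta).\tag{2}
$$

The second tool measures kinks, in the spirit of Savarese et al. (2019). Our datasets contain disjoint *fibers*. Fiber $i$ is a sequence of samples $\mathbf x_{ij}$ placed along a line with spacing $h$, possibly after a small perturbation. For $\mathbf v\in\mathbb R^n$ and a set $E$ of interior positions, put

$$
\Delta_{ij}\mathbf v=\frac{v_{i,j+1}-2v_{ij}+v_{i,j-1}}h,\qquad V_E(\mathbf v)=\sum_{(i,j)\in E}|\Delta_{ij}\mathbf v| .
$$

**Lemma 1.** *Let $\beta\le h^2/(16n)$ and $R_0\ge1$. Let $\mathbf y$ be the output of a network of cost at most $R_0$, so that $P^*\le\beta R_0$. Suppose that for some $E$ and $\Gamma\ge1$,*

$$
V_E(f_\theta(\mathbf X))\le\Gamma R(\theta)\qquad\text{and}\qquad V_E(\mathbf y)\ge4\alpha\Gamma R_0 .
$$

*Then $\theta$ has objective value at least $2\alpha\beta R_0$.*

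Proofs are deferred to the supplementary material.

### 1.5 Prior Work (Ergen & Pilanci, 2021; Kim & Pilanci, 2024; Barvinok, 2014)

In the program of Ergen & Pilanci (2021, Theorem 1), each block $\mathbf w$ obeys a first-layer sign constraint and its own second-layer constraint $(2\mathbf D_2-\mathbf I)\mathbf D_1\mathbf X\mathbf w\ge0$. The block is therefore a width-one sub-network of cost $\|\mathbf w\|_2$ that is compatible with $\mathbf D_2$. So the sampled program has value at least $P^*(\mathcal D)$.

These constraints also force each block to output $(\mathbf X\mathbf w)_+$ or $\mathbf 0$. Thus the program as printed produces only two-layer networks, and Remark 1 below shows that it is not exact. Our lower bounds do not exploit this defect. They apply to every formulation whose feasible points yield networks compatible with $\mathcal D$ at no greater objective value.

The closest positive result is due to Kim & Pilanci (2024). For two-layer networks on random high-dimensional data, they obtain a factor $O(\sqrt{\log n})$ from sampled arrangements. We know of no earlier lower bound on the number of multilayer arrangements needed for approximate training.

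The upper bound in our Theorem 1 is an application of Barvinok's (2014) tensor-power method for approximating convex bodies. The upper bound in Theorem 3 is standard sign counting. Our contribution is the lower bounds that nearly match them.

## 2. Architectures with Three-layer ReLU Sub-networks

Let $L=3$. We place short vertical fibers along a parabola, so that a first-layer neuron can bend at most two of them. A second-layer neuron, in contrast, can bend every fiber at an independently chosen position.

For integers $M,q\ge1$, put $A=q+2$, $h=1/(6AM^2)$ and

$$
\bar{\mathbf x}_{ij}=\big(i/M,\ h(Ai^2+j),\ 1\big),\qquad i\in[M],\quad 0\le j\le q+1 .
$$

We say that $\mathbf X$ *contains an $(M,q)$-comb* if it has a row $\mathbf x_{ij}$ within distance $h/(16Mq)$ of each $\bar{\mathbf x}_{ij}$. For $d>3$, we append zero coordinates.

**Proposition 1.** *Suppose that $\mathbf X$ contains an $(M,q)$-comb.*

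*(a) For every $\mathbf s\in[q]^M$, there is a sub-network $T_{\mathbf s}$ of width $M+1$ and cost at most $2$ with $T_{\mathbf s}(\bar{\mathbf x}_{ij})=h(j-s_i)_+$.*

*(b) Every diagonal $0/1$ matrix $\mathbf D$ has an associated set $C(\mathbf D)\subseteq[M]\times[q]$, with at most two positions per fiber, for which the following holds. If a second-layer neuron with any number of inputs is compatible with $\mathbf D$, then its pre-activation $\mathbf g$ and path weight $\pi$ satisfy*

$$
V_E((\mathbf g)_+)\le\big(15+3|E\cap C(\mathbf D)|\big)\pi\qquad\text{for all }E\subseteq[M]\times[q].
$$

An arrangement therefore helps to fit $T_{\mathbf s}$ only to the extent that it guesses coordinates of $\mathbf s$. This gives our first theorem.

**Theorem 1.** *Let $L=3$, $d\ge3$ and $m_1\ge n/\alpha$. Then*

$$
\tfrac12\exp\big(\lfloor10^{-6}n/\alpha^2\rfloor\big)\ \le\ N_\alpha(n)\ \le\ \exp\big(4\lceil6n/\alpha^2\rceil\log\alpha\big).
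$$

**Difference between two and three layers:** On data of rank three, $O(n^2)$ arrangements solve the two-layer problem exactly. With one more layer, every constant factor requires $2^{\Omega(n)}$ arrangements. Moreover, the obstruction does not require specially placed inputs.

**Corollary 1.** *Fix $\alpha$, and let $L=3$ and $m_1\ge n$. Let the rows of $\mathbf X$ be $(\mathbf z,1)$, with the points $\mathbf z$ independent and uniform on $[0,1]^2$. With probability tending to one, $N_\alpha(\mathbf X)\ge\frac12\exp(n^{1/7})$.*

The same construction limits how far the number of sub-networks can be reduced. Here the arrangements are unrestricted and may depend on the labels.

**Theorem 2.** *Let $L=3$, $d\ge3$, $m_1>480\alpha$ and $1\le K\le n/(2880\alpha)$. There are $\mathbf X$, $\mathbf y\ne\mathbf 0$ and $\beta$ for which every network with at most $K$ sub-networks, of arbitrary widths, has objective value at least $2\alpha P^*$.*

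Since $n+1$ sub-networks always attain $P^*$ (Ergen & Pilanci, 2021, Section 2), the worst-case number needed for a constant factor is $\Theta(n)$.

**Remark 1.** A two-layer network can be realized at equal cost by two wide sub-networks, one for each sign of the output weights. Taking $K=2$ shows that the printed program discussed in Section 1.5 can exceed $P^*$ by a factor $\Omega(\min\{m_1,n\})$, even when it uses all arrangements.

### 2.1 Multilayer Hyperplane Arrangements

We now fix the architecture and let $n$ grow, which is the polynomial-time regime of Ergen & Pilanci (2021). Let

$$
p=\sum_{l=1}^{L-1}m_{l-1}m_l
$$

be the number of hidden weights in one sub-network.

**Theorem 3.** *For every $L\ge3$ and $\delta\in(0,1)$, there is a constant $C(L,\delta)$ with the following property. Fix $\alpha$ and widths $d,m_1,\dots,m_{L-2}\ge C(L,\delta)\log\alpha$. Then, for all sufficiently large $n$,*

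$$
n^{(1-\delta)p}\ \le\ N_\alpha(n)\ \le\ O(n^p).
$$

Independent kink positions do not suffice here, since an arrangement would only have to guess about a $1/\alpha$ fraction of them. Instead, we let the earlier layers encode their weights redundantly in the kink positions. Every fraction of order $1/(L\alpha)$ of the fibers then constrains almost all degrees of freedom, so a useful arrangement must guess almost the whole sub-network.

The required property is a robust form of large Jacobian rank, the functional dimension of Grigsby et al. (2022). In coding terms, it is a bound on generalized Hamming weights (Wei, 1991).

### 2.2 Training Complexity

A program that writes down its arrangements has size at least $|\mathcal D|$. Under the assumptions of Theorem 3 with $L=3$, every label-independent program of this kind with guarantee $\alpha$ has worst-case size at least $n^{(1-\delta)m_1d}$. Thus the count $O(n^{m_1r})$ of Ergen & Pilanci (2021), where $r=\operatorname{rank}\mathbf X$, is essentially optimal even for approximation. For deeper networks, the right exponent is essentially $p$, rather than the product $r\prod_{l\le L-2}m_l$ in their estimate.

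For wide sub-networks, Theorem 1 gives the following.

**Corollary 2.** *Let $L=3$, $d\ge3$ and $m_1\ge n$. For each fixed $a\ge3$, the best worst-case ratio attainable with $n^a$ label-independent arrangements is $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$.*

## 3. Concluding Remarks

Allowing approximation does little to shrink convex formulations of parallel deep ReLU networks in the worst case. For fixed architectures, label-independent selection retains almost the full exponent of enumeration. For wide three-layer architectures, it performs about as well as a generic approximation scheme for convex bodies. Substantially smaller programs of this kind must therefore use the labels to choose their arrangements.

**Limitations:**

- The exponents in Theorem 1 differ by a factor of order $\log\alpha$, and we do not claim that the list in the upper bound can be found efficiently.
- We have no upper bound matching Theorem 2 when $\alpha$ grows with $n$.
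- Our instances are close to interpolation, with $\beta$ inverse polynomial in $n$. Equivalently, $\beta$ is fixed and the labels are polynomially large.
- Dropping or merely penalizing the sign constraints yields gated models that need not be ReLU networks. Our bounds do not cover these models.

## A. Supplementary Material

### A.1 Proof of Lemma 1

If $R(\theta)\ge2\alpha R_0$, the regularization term suffices. Otherwise,

$$
V_E(\mathbf y-f_\theta(\mathbf X))\ge4\alpha\Gamma R_0-2\alpha\Gamma R_0\ge2\alpha R_0 .
$$

Since $V_E(\mathbf v)\le4\|\mathbf v\|_1/h\le4\sqrt n\|\mathbf v\|_2/h$, the loss is at least $2\alpha^2R_0^2h^2/(16n)\ge2\alpha\beta R_0$. ∎

### A.2 Proof of Proposition 1

We first record two facts.

1. The function $(\sum_a\pm(\mathbf u_a^T\mathbf x)_+)_+$ is a sub-network of cost $S=\sum_a\|\mathbf u_a\|_2$. After omitting zero vectors, take first-layer columns $\mathbf u_a/\sqrt{S\|\mathbf u_a\|_2}$, second-layer weights $\pm\sqrt{\|\mathbf u_a\|_2}$ and output weight $\sqrt S$.
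2. Evaluating a $\Lambda$-Lipschitz function at the points $\mathbf x_{ij}$ instead of $\bar{\mathbf x}_{ij}$ changes each $\Delta_{ij}$ by at most

$$
\Lambda/(4Mq).\tag{3}
$$

**(a)** Put $c(0)=0$ and $c(i)=Ai^2+s_i$. Let $\gamma_0=c(1)$ and $\gamma_a=c(a+1)-2c(a)+c(a-1)$ for $1\le a<M$. Then $|\gamma_a|\le4A$ and $c(i)=\sum_{a=0}^{M-1}\gamma_a(i-a)_+$. Hence

$$
T_{\mathbf s}(\mathbf x)=\Big((x_2)_+-hM\sum_{a=0}^{M-1}\gamma_a\big(x_1-\tfrac aMx_3\big)_+\Big)_+
$$

has the required values. Its cost is at most $1+4\sqrt2\,AM^2h\le2$.

**(b)** Consider a first-layer neuron with weight $\mathbf u$ on the unperturbed points. If $u_2=0$, it is constant on every fiber. Otherwise its zero line has the form $x_2=h(aMx_1+a')$, and the neuron is affine on fiber $i$ unless

$$
0\le ai+a'-Ai^2\le q+1 .
$$

This cannot hold at three integers, because at the middle one the quadratic exceeds its chord by at least $A>q+1$. On each of the at most two remaining fibers, the second differences are nonnegative and sum to at most $|u_2|$. Summing over the first layer and applying (3) gives

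$$
\sum_iV_i\le3\pi,\qquad\text{where }V_i:=\sum_{j=1}^q|\Delta_{ij}\mathbf g|.\tag{4}
$$

Call $j-1,j,j+1$ the *triple* at $j$. Let $C(\mathbf D)$ consist of the positions $(i,j)$ such that the diagonal of $\mathbf D$ changes exactly once along fiber $i$ and is nonconstant on the triple at $j$. There are at most two such positions per fiber. At each of them, the Lipschitz property and (3) give $|\Delta_{ij}(\mathbf g)_+|\le3\pi$.

If $\mathbf D$ is constant on the triple, compatibility gives $|\Delta_{ij}(\mathbf g)_+|\le|\Delta_{ij}\mathbf g|$.

It remains to treat a fiber along which $\mathbf D$ changes at least twice. Let $e_j=(g_{i,j+1}-g_{ij})/h$, and suppose that the changes occur from $j$ to $j+1$ for $j=j_1<j_2<\cdots$. By compatibility, the slopes $e_{j_a}$ alternate weakly in sign. Hence

$$
|e_{j_a}|+|e_{j_{a+1}}|=|e_{j_{a+1}}-e_{j_a}|\le\sum_{j_a<j\le j_{a+1}}|\Delta_{ij}\mathbf g| ,
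$$

and summing gives $\sum_a|e_{j_a}|\le V_i$. If the triple at $j$ contains the change $j_a$, then

$$
|\Delta_{ij}(\mathbf g)_+|\le|e_{j-1}|+|e_j|\le2|e_{j_a}|+|\Delta_{ij}\mathbf g| .
$$

Each change lies in at most two triples, so the whole fiber contributes at most $5V_i$. By (4), the positions outside $C(\mathbf D)$ contribute at most $15\pi$ in total. ∎

### A.3 Proof of Theorem 1

**Lower bound.** Let $k\ge1$ be an integer, $M=240\alpha k$ and $q=3600\alpha$. We claim that

$$
\text{if $\mathbf X$ contains an $(M,q)$-comb and $m_1>M$, then }N_\alpha(\mathbf X)\ge e^k/2.\tag{5}
$$

Choose $\mathbf s$ uniformly from $[q]^M$. Set $\mathbf y=T_{\mathbf s}(\mathbf X)$, $\beta=h^2/(16n)$ and $E=\{(i,s_i):i\in[M]\}$. By (3), $V_E(\mathbf y)\ge M/2=120\alpha k$.

For a fixed $\mathbf D$, the events $(i,s_i)\in C(\mathbf D)$ are independent, and each has probability at most $2/q$. Therefore

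$$
\Pr\big[|E\cap C(\mathbf D)|\ge k\big]\le\binom Mk\Big(\frac2q\Big)^k\le\Big(\frac{2e}{15}\Big)^k\le e^{-k}.
$$

Fix a list $\mathcal D$. Except with probability $|\mathcal D|e^{-k}$, all its members satisfy $|E\cap C(\mathbf D)|\le k-1$. Proposition 1(b) and (2) then give $V_E(f_\theta(\mathbf X))\le15kR(\theta)$ for every network allowed in $P^*(\mathcal D)$. Lemma 1, with $\Gamma=15k$ and $R_0=2$, yields $P^*(\mathcal D)>\alpha P^*$.

Now let $\mathcal D$ be a random list of size at most $N$. By averaging, there is an $\mathbf s$ on which it succeeds with probability at most $Ne^{-k}$. This proves (5).

Take $k=\lfloor10^{-6}n/\alpha^2\rfloor$. If $k=0$, the bound only says that the list is nonempty. Otherwise $M(q+2)\le n$ and $M<n/\alpha$, so we can pad a comb to $n$ rows and apply (5).

**Upper bound.** We combine Barvinok's tensor powers with the optimal design argument of Kiefer & Wolfowitz (1960). Let

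$$
\mathcal A=\big\{((\mathbf X\mathbf W_1)_+\mathbf w_2)_+:\ \|\mathbf W_1\|_F\le1,\ \|\mathbf w_2\|_2\le1\big\}.
$$

This set is compact, and we may assume that it is not $\{\mathbf 0\}$. Put $k=\lceil6n/\alpha^2\rceil$ and $\phi(\mathbf a)=\mathbf a^{\otimes k}$. Since $\alpha\ge3$, the span of $\phi(\mathcal A)$ has dimension

$$
N\le\binom{n+k-1}k\le\big(e+en/k\big)^k\le\alpha^{2k}.
$$

Choose a probability measure $\xi$ on $\mathcal A$ that maximizes the determinant of $\Sigma=\int\phi\phi^Td\xi$ on this span. By Carathéodory's theorem, we may take its support $\mathcal A_0$ to have at most $N(N+1)/2+1\le\alpha^{4k}$ points.

Differentiating $\log\det\Sigma$ toward the point mass at any $\mathbf a\in\mathcal A$ gives $\phi(\mathbf a)^T\Sigma^{-1}\phi(\mathbf a)\le N$. By Cauchy–Schwarz, for every $\mathbf v\in\mathbb R^n$,

$$
(\mathbf v^T\mathbf a)^{2k}\le N\int(\mathbf v^T\mathbf a')^{2k}\,d\xi(\mathbf a')\le\alpha^{2k}\max_{\mathbf a'\in\mathcal A_0}(\mathbf v^T\mathbf a')^{2k}.
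$$

Thus $\mathcal A\subseteq\alpha\operatorname{conv}(\pm\mathcal A_0)$.

A network of cost $R$ has output in $R\operatorname{conv}(\pm\mathcal A)$. The same output can therefore be produced at cost at most $\alpha R$ by rescaling fixed sub-networks that realize $\mathcal A_0$. Their second-layer arrangements form the required list. ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, take $k=\lceil n^{1/7}\rceil$ in (5). The $O(n^{1/7})$ points $\bar{\mathbf x}_{ij}$ lie in $[0,1]^2\times\{1\}$, and the tolerance is $h/(16Mq)=\Theta(n^{-3/7})$. A given point has no sample within this distance with probability $\exp(-\Omega(n^{1/7}))$. A union bound shows that $\mathbf X$ contains the comb with probability tending to one.

For Corollary 2, the lower bound of Theorem 1 exceeds $n^a$ unless $\alpha=\Omega(\sqrt{n/\log n})$. For $\alpha=\lceil\sqrt{6n}\rceil$, its upper bound is $\alpha^4=O(n^2)$. ∎

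### A.5 Proof of Theorem 2

Take $M=480\alpha$ and $q=4K$. Then $M(q+2)\le n$, so we can pad an $(M,q)$-comb to $n$ rows. Let $\beta=h^2/(16n)$ and

$$
\mathbf y=\sum_{j=1}^qT_{(j,\dots,j)}(\mathbf X).
$$

This is the output of a network of cost at most $R_0=2q$. On the unperturbed points all its second differences equal $1$, so (3) gives $\Delta_{ij}\mathbf y\ge1/2$.

Consider any network with at most $K$ sub-networks, whose second-layer arrangements are $\mathbf D_k$. Let $E$ be the complement of $\bigcup_kC(\mathbf D_k)$ in $[M]\times[q]$. Then $|E|\ge M(q-2K)=Mq/2$, and so $V_E(\mathbf y)\ge120\alpha q$. On the other hand, Proposition 1(b) and (2) give $V_E(f_\theta(\mathbf X))\le15R(\theta)$. Lemma 1 applies with $\Gamma=15$, since its proof does not involve the widths of $\theta$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Any $s\ge p$ real polynomials of degree at most $L$ in $p$ variables realize at most $(8eLs/p)^p$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg & Jerrum, 1995). For each sample, each neuron and each on/off assignment to the earlier neurons, the pre-activation is such a polynomial in the hidden weights. The signs of these $O(n)$ polynomials determine the arrangements of all neurons, layer by layer. Hence the list of all arrangements has size $O(n^p)$, and it attains $P^*$.

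For the lower bound we need a rank estimate. For $\mathbf k\in[U]^b$, define

$$
\chi(\mathbf k)=\big(\mathbf 1[u\le k_e]\big)_{e\in[b],\,u\in[U]}\in\mathbb R^{bU}.
$$

**Lemma 2.** *If $T\subseteq[U]^b$ has density $\nu>0$, then $\dim\operatorname{span}\chi(T)\ge bU-b-U\log(1/\nu)$.*

*Proof.* Taking partial sums identifies $\chi(T)^\perp$ with the space of tuples $(f_1,\dots,f_b)$ of functions on $[U]$ such that $\sum_ef_e(k_e)=0$ on $T$. Let $F_e$ be the space of functions $f_e$ that occur in such a tuple with $f_{e+1}=\dots=f_b=0$, and let $D_e=\dim F_e$. Then $D:=\sum_eD_e=\dim\chi(T)^\perp$.

Fix $k_1,\dots,k_{e-1}$. Every function in $F_e$ is constant on the set of values $k_e$ that extend this prefix to an element of $T$. That set therefore has at most $U-D_e+1$ elements. Consequently

$$
\nu\le\prod_e\Big(1-\frac{D_e-1}U\Big)\le\exp\Big(-\frac{D-b}U\Big),
$$

which gives $D\le b+U\log(1/\nu)$. ∎

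**Parameters.** Put $H=L-2$, $\tau=\delta/10$ and $\mu=1/(64L\alpha)$. Let $b$ be the least positive integer with $\log(2b/\mu)\le\tau b$. Then $b=O_{L,\delta}(\log\alpha)$, so by the choice of $C(L,\delta)$ we may assume that $m_l\ge(H+3)b/\tau$ for $0\le l\le H$. Define

$$
b_0=d-2-Hb,\qquad U_l=\lfloor(m_l-2-Hb)/b\rfloor\quad(l\in[H]).
$$

These numbers satisfy

$$
b_0\ge(1-\tau)d,\qquad bU_l\ge(1-\tau)m_l,\qquad U_l\ge1/\tau .
$$

By Lemma 2, every $T\subseteq[U_l]^b$ of density at least $\mu/(2b)$ satisfies

$$
\dim\operatorname{span}\chi(T)\ge(1-2\tau)bU_l\ge(1-3\tau)m_l.\tag{6}
$$

Set $\rho=\lceil(1-6\tau)p\rceil$. Since $m_1\ge40$, we have $\rho>d$. All constants below may depend on $\alpha$, $\delta$ and the architecture, but not on $n$.

**Step 1: an encoding network.** Write $\mathbf z=(\sigma_0,\dots,\sigma_H)\in\mathbb R^{b_0}\times(\mathbb R^b)^H=\mathbb R^{d-2}$. For matrices $\Omega=(\Omega_1,\dots,\Omega_H)$ of the appropriate sizes, define $\mathbf a_0=\sigma_0$ and

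$$
a_{l,(e,u)}=\Big(\sigma_{l,e}-u+\sum_v\big(\gamma+\Omega_l[v,(e,u)]\big)a_{l-1,v}\Big)_+,\qquad e\in[b],\ u\in[U_l].
$$

Let $c_\Omega(\mathbf z)$ be the sum of the entries of $\mathbf a_H$.

To each $\mathbf k=(\mathbf k_1,\dots,\mathbf k_H)\in\prod_l[U_l]^b$, associate the box

$$
\sigma_0\in[\tfrac14,\tfrac12]^{b_0},\qquad\sigma_{l,e}\in k_{l,e}+[\tfrac14,\tfrac12].
$$

Fix $\gamma>0$ so small that the sums over $v$ lie in $[0,1/8]$ on all boxes whenever $\|\Omega\|_\infty\le\gamma$. On box $\mathbf k$, layer $l$ then has activation pattern $\chi(\mathbf k_l)$. Moreover, $c_\Omega\ge1/4$ there, and $c_\Omega$ is a polynomial in $\Omega$.

Let $J(\mathbf z)=\nabla_\Omega c_\Omega(\mathbf z)|_{\Omega=0}$. On box $\mathbf k$, the chain rule shows that block $l$ of $J$ is

$$
\Big(\prod_{l'>l}\gamma\|\chi(\mathbf k_{l'})\|_1\Big)\ \mathbf a_{l-1}(\mathbf z)\otimes\chi(\mathbf k_l).\tag{7}
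$$

The scalar factor is positive, and $J$ is affine on the box.

Choose $\lceil d/\mu\rceil$ points in affinely general position in each box. Call all the chosen points $\mathbf z_1,\dots,\mathbf z_M$.

**Step 2: robust rank.** We claim that any $2\mu M$ or more of the vectors $J(\mathbf z_i)$ span a space $\mathcal V$ of dimension at least $\rho$.

Let $S$ be the set of boxes that contain at least $d$ of the selected points. The other boxes contain fewer than $\mu M$ selected points in total, so $S$ has density at least $\mu$. In a box of $S$, the selected points affinely span $\mathbb R^{d-2}$. Hence $\mathcal V$ contains every partial derivative of $J$ on that box.

The vector $\mathbf a_l$ depends only on $\sigma_0,\dots,\sigma_l$. By (7), $\partial J/\partial\sigma_{l-1,e}$ therefore vanishes in blocks $1,\dots,l-1$, and its block $l$ is a positive multiple of

$$
\frac{\partial\mathbf a_{l-1}}{\partial\sigma_{l-1,e}}\otimes\chi(\mathbf k_l).\tag{8}
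$$

Let $\rho_l$ be the rank of the vectors (8), taken over all $e$ and all $\mathbf k\in S$. By this triangular structure, $\dim\mathcal V\ge\sum_l\rho_l$.

For $l=1$, the first factor ranges over the standard basis of $\mathbb R^{b_0}$. The projection of $S$ to $\mathbf k_1$ has density at least $\mu$. Thus (6) gives $\rho_1\ge b_0(1-3\tau)m_1$.

For $l\ge2$, write $U=U_{l-1}$. If $k_{l-1,e}=u$, the first factor in (8) is the indicator vector of $\{(e,u'):u'\le u\}$. These $bU$ indicator vectors are linearly independent. Call $(e,u)$ *good* if $S$ has density at least $\mu/(2b)$ among the boxes with $k_{l-1,e}=u$. Projecting to $\mathbf k_l$ and applying (6), we see that each good pair contributes at least $(1-3\tau)m_l$ to $\rho_l$.

Let $n_e$ be the number of values $u$ for which $(e,u)$ is bad. The boxes of $S$ that involve a bad pair have total density at most $b\cdot\mu/(2b)=\mu/2$. Hence

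$$
\mu/2\le\prod_e(1-n_e/U)\le\exp\Big(-\sum_en_e/U\Big).
$$

So at most $U\log(2/\mu)\le\tau bU$ pairs are bad, and at least $(1-2\tau)m_{l-1}$ are good. Altogether,

$$
\dim\mathcal V\ge(1-5\tau)\sum_{l=1}^Hm_{l-1}m_l=(1-5\tau)(p-m_H)\ge(1-6\tau)p,
$$

where the last step uses $m_H\le\tau m_{H-1}m_H\le\tau p$. This proves the claim.

**Step 3: the teachers.** Write inputs as $\mathbf x=(t,1,\mathbf z)$, with $t\ge0$ and $\mathbf z$ in a box. We show that for some constant $\epsilon>0$, each function

$$
T_\Omega(\mathbf x)=\big(t-\epsilon c_\Omega(\mathbf z)\big)_+,\qquad\|\Omega\|_\infty\le\gamma,
$$

is computed by a sub-network of cost at most $2$.

In each layer $l\le H$, use one neuron to carry $t$, another $1+Hb$ neurons to carry $1,\sigma_1,\dots,\sigma_H$, and $bU_l$ neurons for $\mathbf a_l$. Give the $t$-channel the weight $2^{-1/(2H)}$ in each layer, and multiply all other weights by a constant $\zeta>0$. The last hidden neuron puts weight $\sqrt2$ on the $t$-channel and $-\zeta$ on each neuron of $\mathbf a_H$.

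By homogeneity, this computes $T_\Omega$ with $\epsilon=\zeta^{H+1}$. For small $\zeta$, the first $H$ matrices have Frobenius norm at most $1$, and the last hidden weight vector has norm at most $2$. Balancing that vector against the output weight gives cost at most $2$.

**Step 4: the data.** Let $Q$ be the largest integer with $M(2Q+5)\le n$, so that $Q=\Theta(n)$. Put

$$
B=\max_i\|J(\mathbf z_i)\|_1,\qquad\eta=\eta_0/Q,\qquad h=\epsilon\eta B/Q,
$$

where $\eta_0>0$ is a sufficiently small constant. The rows of $\mathbf X$ are

$$
\mathbf x_{ij}=\big(\epsilon c_0(\mathbf z_i)+jh,\ 1,\ \mathbf z_i\big),\qquad i\in[M],\quad|j|\le Q+2,
$$

padded to $n$ rows by repetition. Their first coordinates are positive because $c_0\ge1/4$.

Draw $\omega$ with independent uniform entries in $[-1,1]$. Set $\mathbf y=T_{\eta\omega}(\mathbf X)$ and $\beta=h^2/(16n)$. Then $y_{ij}=h(j-\xi_i)_+$, where Taylor's theorem gives

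$$
\xi_i=\frac QB\langle J(\mathbf z_i),\omega\rangle+O(\eta_0).
$$

We take $\eta_0$ small enough that the error is at most $1/2$. Let $s_i$ be an integer nearest to $\xi_i$. Then

$$
\Big|s_i-\frac QB\langle J(\mathbf z_i),\omega\rangle\Big|\le1,\tag{9}
$$

so $|s_i|\le Q+1$. Moreover, $\Delta_{i,s_i}\mathbf y=1-|\xi_i-s_i|\ge1/2$. With $E=\{(i,s_i):i\in[M]\}$, we obtain $V_E(\mathbf y)\ge M/2$.

**Step 5: a short list misses most kinks.** Say that $\mathbf D$ *hits* fiber $i$ if its diagonal is nonconstant on the triple at $s_i$. Along a line, every pre-activation of our fixed architecture has $O(1)$ affine pieces. Hence an arrangement changes $O(1)$ times along each fiber, and only $O(1)$ values of $s_i$ produce a hit.

Suppose that $\mathbf D$ hits at least $2\mu M$ fibers. By Step 2, it hits $\rho$ fibers whose vectors $J(\mathbf z_i)$ are linearly independent. There are $O(1)$ choices for these fibers and their values $s_i$. For each choice, the $\rho$ variables $\langle J(\mathbf z_i),\omega\rangle$ have a bounded joint density, and (9) confines each of them to an interval of length $2B/Q$. Thus, uniformly in $\mathbf D$,

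$$
\Pr\big[\mathbf D\text{ hits at least }2\mu M\text{ fibers}\big]=O(n^{-\rho}).
$$

Fix a list $\mathcal D$ with $|\mathcal D|\le n^{(1-\delta)p}$, and add to it all $O(n^d)$ first-layer arrangements. Both exponents are smaller than $\rho$. So with probability $1-o(1)$, uniformly in $\mathcal D$, every member of the enlarged list hits fewer than $2\mu M$ fibers.

**Step 6: conclusion.** On this event, consider any hidden neuron of a network allowed in $P^*(\mathcal D)$, with pre-activation $\mathbf g$ and path weight $\pi$. It is compatible with a member of the enlarged list. On a triple that is not hit, $(\mathbf g)_+$ equals $\mathbf g$ or $\mathbf 0$. On a triple that is hit, $|\Delta_{i,s_i}(\mathbf g)_+|\le2\pi$. Therefore

$$
V_E((\mathbf g)_+)\le V_E(\mathbf g)+4\mu M\pi .
$$

First-layer pre-activations have $V_E=0$. By induction, the output of a neuron in layer $l$ has $V_E\le4l\mu M\pi$. Together with (2), this gives

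$$
V_E(f_\theta(\mathbf X))\le\Gamma R(\theta),\qquad\Gamma=4L\mu M\ge1 .
$$

With $R_0=2$, we have $4\alpha\Gamma R_0=M/2\le V_E(\mathbf y)$. Lemma 1 now yields $P^*(\mathcal D)>\alpha P^*$.

By averaging, every random list of size at most $n^{(1-\delta)p}$ fails with probability $1-o(1)$ on some label vector. Hence $N_\alpha(n)\ge n^{(1-\delta)p}$ for all sufficiently large $n$. ∎
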